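# Minimal Traps: Rational Learning at Mixed Equilibria of Imperfect Monitoring Games

Claude

*Autonomous unpublished manuscript*

JEL: C72, C73, D83
Keywords: rational learning, recurring games, conjectural equilibrium, mixed equilibrium, ties.

**Abstract**

Which strategies does a rational learner keep using when several of them are equally good? This paper answers the question for finite nondegenerate two-player games in which each player observes at least her own payoff, the discount factor is below one, and the prior density is bounded above and away from zero. Call a set of strategies a *trap* if it is the set of best replies to some conjecture that its own signals confirm. Against every completely mixed opponent population, the strategies used infinitely often almost surely form a minimal trap, and every minimal trap is reached under some prior. It follows that a completely mixed Nash equilibrium is a limit of steady states for all such priors if and only if neither player has a trap smaller than her whole strategy set. If some strategy lies in no minimal trap, the equilibrium is a limit for none of them.

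> "Between two viands, equally removed
> And tempting, a free man would die of hunger
> Ere either he could bring unto his teeth."
> Dante, *Paradiso*, Canto IV (Longfellow's translation)

## 1 Introduction

### 1.1 Background

Does a rational learner ever make up her mind? When several strategies earn the same payoff, which of them survive? Can a population of such learners sustain a mixed equilibrium?

Gilli [11] studies Bayesian agents who are randomly matched to play an imperfect monitoring game in a steady state. His Theorem 2 states that, with probability one under an agent's prior, every limit point of her choices lies in the support of a heterogeneous conjectural equilibrium. It does not say how many limit points there are, or which ones.

Under a prior with a density this looks like a small gap, because ties have probability zero. However, the distribution that the agent faces is produced by the other population and is not drawn from her prior. At a mixed Nash equilibrium it lies exactly in the null set where strategies tie. Consistency of beliefs cannot decide what happens there, since the choice is governed by the estimation errors themselves.

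### 1.2 Outline

I consider finite nondegenerate two-player games with observed own payoffs, a fixed discount factor below one, and prior densities bounded above and away from zero. A **trap** is a set of strategies that is exactly the set of best replies to some conjecture which correctly predicts the signals of all its members. Minimal traps are disjoint and depend on neither the prior nor the discount factor. A strategy that belongs to none of them is **transient**.

Theorem 1 concerns one agent facing any completely mixed distribution. Almost surely, the strategies she uses infinitely often form a minimal trap, and every minimal trap occurs for some prior. Each member of the trap has empirical frequency close to one at arbitrarily late dates. Her frequencies therefore converge only if she settles on a pure strategy.

Theorem 2 concerns the populations, as lifetimes grow. A completely mixed Nash equilibrium is approached by steady states for every prior if and only if each player's whole strategy set is a minimal trap. This condition holds in zero-sum games, however coarse the signals are. If some strategy is transient, the equilibrium is approached for no prior and no discount factor.

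### 1.3 Related literature

The steady state model is due to Fudenberg and Levine [10]. They obtain self-confirming equilibrium for a fixed discount factor and Nash equilibrium in an iterated patient limit. Fudenberg and He [8] extend the latter result to any relative rates of patience and lifetime. These results restrict strategies through their actual or conjectured payoffs. Theorem 2 instead eliminates true best replies, and it gives an exact condition for learning a completely mixed equilibrium from every prior without patience.

Incomplete learning by one agent goes back to Rothschild [16], Easley and Kiefer [6] and Aghion et al. [1]. For independent arms, Brezzi and Lai [2] give conditions under which only one arm is used infinitely often, with prior probability one. Kaji, Kandori and Yamamoto [13] prove incomplete learning at almost every regular parameter of a Gaussian regression. They also show that concentrated priors sustain incorrect beliefs, which is the idea behind the easy half of Theorem 1. Almost-everywhere statements do not reach the ties studied here.

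Three works are closest to Theorem 1.

- Slivkins, Xu and Zuo [17] characterize when a greedy learner with a finite model class has linear regret. Their decoy arms correspond to suboptimal traps with one element. Regret, however, does not distinguish among tied optimal strategies.
- Fudenberg, Lanzani and Strack [9] use sampling fluctuations to restrict the single actions to which a possibly misspecified Bayesian can converge.
- Esponda, Pouzo and Yamamoto [7] describe action frequencies by a differential inclusion. With a correct model it does not select among ties.

I know of no earlier characterization of the set of limit points at ties under general signals. The bias against informative strategies is related to the hot stove effect of Denrell and March [5]. Liang and Mu [15] speak of learning traps in a different model. The proofs borrow the change of measure of Lai and Robbins [14] and a proximity argument from separable optimization [4, 12].

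Section 2 gives an example and Section 3 the model. Sections 4 and 5 state the two theorems, and Section 6 concludes. The longer proofs are in the appendix.

## 2 An Example

Consider the following game.

| | 1 | 2 | 3 |
|---|---|---|---|
| $a$ | 2, −5 | −1, 7 | −1, −2 |
| $b$ | −2, 11 | 4, −13 | −2, 2 |
| $c$ | 1, −1 | 1, −1 | −2, 2 |

The row player's payoff plus a quarter of the column player's depends only on the column, so the game is strategically equivalent to a zero-sum game. It is nondegenerate, and its unique Nash equilibrium is $((\frac12,\frac14,\frac14),(\frac13,\frac13,\frac13))$.

Suppose that the column player observes the row, while the row player observes only her own payoff. Strategy $a$ then tells her whether column 1 was played, $b$ whether column 2 was played, and $c$ whether column 3 was played. Let the column population play its equilibrium mixture, so that every row earns zero.

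An agent who plays only $a$ can keep the conjecture $(\frac13,0,\frac23)$, against which $a$ is the unique best reply. So $\{a\}$ is a trap. The conjecture $(0,\frac13,\frac23)$ shows that $\{b\}$ is a trap too.

Strategy $c$ is different. The rows satisfy $2u_a+u_b=2u_c$. An agent who learns that $c$ earns zero therefore cannot believe that both alternatives earn less. Hence $\{c\}$ is not a trap, and $c$ is transient.

By Theorem 1, almost every agent ends up playing only $a$ or only $b$. By Theorem 2, the steady states of long-lived populations stay bounded away from the unique Nash equilibrium, for all the priors and discount factors considered. If the row player also observed the column, the only trap would be $\{a,b,c\}$. Agents would then switch forever, and steady states would converge to the equilibrium.

## 3 The Model

### 3.1 The Stage Game

There are two players, with finite strategy sets $S_i$, payoffs $u_i$ and signal functions $\eta_i$. Fix a player $i$ and write $A=S_i$ and $Y=S_{-i}$.

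Each $a\in A$ has a payoff vector $u_a\in\mathbf R^Y$. It also induces a partition $\Pi_a$ of $Y$ into the level sets of $\eta_i(a,\cdot)$, which I call cells. As in [11], the signal reveals the player's payoff, so $u_a$ is constant on each cell of $\Pi_a$.

I use the following notation.

| Expression | Meaning |
|---|---|
| $x(E)$ | $\sum_{y\in E}x(y)$, for $x\in\mathbf R^Y$ |
| $\Vert x\Vert_a$ | $\max_{E\in\Pi_a}\vert x(E)\vert$ |
| $V_K$ | span of the indicators of the cells of $\Pi_a$, $a\in K$ |
| $u_\sigma$ | $\sum_a\sigma(a)u_a$, for $\sigma\in\Delta(A)$ |
| $BR(q)$ | pure best replies to $q\in\Delta(Y)$ |
| $n_a$, $N_{a,E}$ | number of uses of $a$ so far, and number of those with signal $E$ |

**Assumption 1 (Nondegeneracy).** *For each player and each $q\in\Delta(Y)$, the restrictions of the vectors $u_b$, $b\in BR(q)$, to the support of $q$ are affinely independent.*

**Remark:** the assumption is generic within every monitoring structure. Add a constant $k_a$ to each $u_a$. A failure with best replies $B$ and support $Y'$ requires that some $\sum_{b\in B}\gamma_bu_b$ be constant on $Y'$, with $\gamma\ne0$ and $\sum\gamma_b=0$. Fix one such $\gamma$. The tie among $B$ then confines $(k_a)$ to a hyperplane.

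### 3.2 The Recurring Game

Each role is filled by a continuum of agents who live $T$ periods, with equal mass at every age. They are matched anonymously in every period. An agent believes that her opponents' strategies are independent draws from a fixed unknown $p\in\Delta(Y)$.

**Assumption 2 (Rational learning).** *The agents of a population share a discount factor $\delta\in[0,1)$ and a **regular** prior, that is, one whose density on $\Delta(Y)$ is bounded above and away from zero. At each history they reach, their choice solves the Bellman equation for their remaining life.*

A superstrategy maps private histories into strategies. Given an optimal, possibly mixed, superstrategy for lifetime $T$, let $\Psi_{i,T}(p)(a)$ be the expected fraction of her life in which an agent facing $p$ uses $a$. This is a polynomial in $p$. A **steady state** is a profile $\lambda$ with $\lambda_i=\Psi_{i,T}(\lambda_{-i})$ for both players. These are the profiles induced by the stationary distributions of histories in [10, 11].

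### 3.3 Traps

**Definition 1.** *Fix $p\in\Delta(Y)$ and a nonempty $K\subseteq A$.*

- *A conjecture $q\in\Delta(Y)$ is **$K$-consistent** if $\|q-p\|_a=0$ for every $a\in K$.*
- *The set $K$ is **confirmed** by $q$ if $q$ is $K$-consistent and $K\subseteq BR(q)$.*
- *The set $K$ is a **trap** at $p$ if some $K$-consistent $q$ has $BR(q)=K$. A trap is **minimal** if no proper subset is a trap.*
- *A strategy is **transient** if it belongs to no minimal trap.*

**Remarks:**

1. A heterogeneous conjectural equilibrium requires that $\{a\}$ be confirmed for each $a$ in the support. The members of a confirmed set all have the same payoff against $p$.
2. Let $K$ and $K'$ be intersecting traps, with conjectures $q$ and $q'$. Then $(q+q')/2$ shows that $K\cap K'$ is a trap. Hence minimal traps are disjoint.
3. Suppose that $\{a\}$ is a trap and that $b\ne a$ ties with $a$ and reveals its payoff, in the sense that $u_a\in V_{\{b\}}$. Every trap containing $b$ then contains $a$, so $b$ is transient.

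## 4 Convergence to Minimal Traps

Consider an agent with $T=\infty$ who faces $p$, and let $L_\infty$ be the set of strategies she uses infinitely often. This is the set of limit points of her choices.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that $p$ is completely mixed.*

*(a) With probability one under $p$, the set $L_\infty$ is a minimal trap at $p$, and*
$$\limsup_{t\to\infty}\frac{n_a(t)}{t}=1\qquad\text{for every }a\in L_\infty .$$

*(b) For every minimal trap $K$, every $\delta<1$ and every $\epsilon>0$, there is a regular prior under which $L_\infty=K$ with probability at least $1-\epsilon$.*

PROOF: see Appendix C. ∎

The idea of (a) is that estimation errors at age $n$ have size $n^{-1/2}$. At that scale, the data can mimic any fixed finite sequence of false distributions with a probability that does not vanish as $n$ grows. The proof builds one such sequence in three stages. It drives the agent out of any set that contains no trap, makes a single strategy dominate her sample, and then discredits forever the strategies outside that strategy's trap.

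**Remarks:**

1. For Lebesgue-almost every $p$, all traps are singletons. Thus the agent is subjectively certain that she will settle, even when she faces a $p$ at which she almost surely never does.
2. Part (a) is proved for a wider class of rules, defined in Appendix A. It includes best replies to arbitrary maximum likelihood estimates.
3. Full support of the prior, the hypothesis used in [11], is not enough for (a). Take perfect monitoring, $\delta=0$, $u_a=(0,1)$, $u_b=(1,0)$ and $p=(\frac12,\frac12)$, so that the only trap is $\{a,b\}$. Let $x=q(2)-\frac12$ have prior density proportional to $1$ for $x>0$ and to $e^{-1/|x|}$ for $x<0$.

   Almost surely the two counts eventually differ by at most $t^{3/5}$. The likelihood ratio against $p$ is then bounded below on $[0,1/t]$. It is at most $\exp(t^{1/5})$ everywhere, and at most $\exp(t^{1/5}-t^{1/2})$ where $|x|\ge t^{-1/4}$. So positive $x$ contribute order at least $t^{-2}$ to the unnormalized posterior mean, and negative $x$ contribute $O(\exp(t^{1/5}-t^{1/4}))$. The agent settles on $a$.

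## 5 Convergence to Mixed Equilibria

Let $\lambda^*$ be a completely mixed Nash equilibrium. All of player $i$'s strategies tie at $\lambda^*_{-i}$, so $S_i$ is a trap there. In this section player $i$'s traps are taken at $\lambda^*_{-i}$. Priors and discount factors stay fixed as $T$ grows.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that $\lambda^*$ is a completely mixed Nash equilibrium.*

*(a) Suppose that $S_i$ is a minimal trap for both players. Then for all regular priors, all discount factors and all choices of optimal superstrategies, there are steady states $\lambda^T\to\lambda^*$ as $T\to\infty$.*

*(b) Otherwise, for all discount factors there are regular priors under which some neighborhood of $\lambda^*$ contains no steady state for any $T$.*

*(c) If some strategy is transient, then for all regular priors and all discount factors, some neighborhood of $\lambda^*$ contains no steady state for large $T$.*

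PROOF: see Appendix D. ∎

**Corollary 1.** *If the game is also zero-sum, then case (a) holds for all signal functions that reveal own payoffs. An infinitely lived agent facing $\lambda^*_{-i}$ almost surely uses every strategy infinitely often.*

PROOF: the opponent is indifferent at $\lambda^*$, so $u_{\lambda_i^*}$ is a constant vector. For a nonempty proper subset $K$, it follows that $\sum_{c\notin K}\lambda^*_i(c)u_c\in V_K$. Against every $K$-consistent conjecture, some mixture outside $K$ therefore earns the equilibrium payoff. So $K$ is not a trap, and the two theorems apply. ∎

## 6 Concluding Remarks

Consistency identifies the strategies that an agent can justify in the long run. At a tie, sampling error selects further among them, and it favors sets of strategies that reveal too little to make anything outside them look equally good. A strategy can thus disappear although it is a best reply and the agent's model is correct.

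Three questions remain open.

- I have not treated opponent distributions without full support. The proof perturbs signal probabilities in both directions, which is impossible at zero.
- Suppose that a player has several minimal traps and that no strategy is transient. Theorem 2 shows that $\lambda^*$ is missed for some priors, but it does not decide whether $\lambda^*$ is reached for others.
- With more players, Theorem 1 applies unchanged to regular priors on $\Delta(S_{-i})$. It does not cover priors concentrated on independent mixtures.

## A Beliefs and Choices

At a given history, define the log-likelihood and its deficit by
$$\ell(q)=\sum_{a,E}N_{a,E}\log q(E),\qquad X(q)=\max_{\Delta(Y)}\ell-\ell(q).$$
The function $X$ is convex and nonnegative.

A pure superstrategy is **$C$-admissible** if at every history there is a probability measure $\nu$ on $\Delta(Y)$, with mean $\bar q$, such that the chosen strategy $a$ satisfies
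$$\int X\,d\nu\le C, \tag{1}$$
$$\max_b u_b\cdot\bar q-u_a\cdot\bar q\le C\int\|q-\bar q\|_a\,d\nu. \tag{2}$$
These conditions restrict each history separately. The $C$-admissible superstrategies therefore form a compact product of finite sets.

**Lemma 1.** *Under Assumption 2, the posterior and every optimal choice satisfy (1) and (2) with a constant independent of $T\le\infty$. The constant in (2) is also independent of the prior.*

PROOF: let $\hat q$ maximize $\ell$, let $d=|Y|-1$, and let $\kappa$ be the ratio of the bounds on the prior density. Convexity gives $X((q+\hat q)/2)\le X(q)/2$. A change of variables then gives $\int e^{-X/2}dq\le2^d\int e^{-X}dq$. Hence the posterior satisfies $\int e^{X/2}d\nu\le\kappa2^d$, and Jensen's inequality yields (1).

Let $J_k(\nu)$ be the value with $k\le\infty$ periods left, and let $\bar u$ bound the absolute payoffs. Then $J_k$ is Lipschitz in the $L^1$ norm, with constant $\bar u/(1-\delta)$. If $\nu_E$ is the posterior after using $a$ and observing $E$, then
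$$\sum_E\bar q(E)\|\nu_E-\nu\|_1=\sum_E\int|q(E)-\bar q(E)|\,d\nu .$$
So an optimal $a$ satisfies
$$J_k(\nu)\le u_a\cdot\bar q+\delta J_{k-1}(\nu)+\frac{\delta\bar u|Y|}{1-\delta}\int\|q-\bar q\|_a\,d\nu .$$
Using any $b$ and ignoring its signal gives $J_k(\nu)\ge u_b\cdot\bar q+\delta J_{k-1}(\nu)$. This proves (2). ∎

Complete an optimal pure superstrategy with myopic choices after age $T$ and at histories it does not reach. It is then $C$-admissible. All probability bounds below are uniform over this class, so they extend to optimal mixed superstrategies.

Say that a history **fits** $(p',\epsilon,W)$ if
$$|N_{b,E}-n_bp'(E)|\le\epsilon n_b+W\qquad\text{for all }b\in A,\ E\in\Pi_b .$$
The next estimate holds however unequal the counts $n_b$ are.

**Lemma 2.** *For every $\beta>0$ there is $C_0$ with the following property. If a history fits $(p',\epsilon,W)$, where $p'\in\Delta(Y)$ and $\min_yp'(y)\ge\beta$, then for every $q\in\Delta(Y)$ and every $a$ with $n_a\ge1$,*
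$$\|q-p'\|_a\le C_0\Big(\epsilon+W/n_a+\sqrt{X(q)/n_a}\Big).$$

PROOF: put $x=q-p'$, and assume that $X(q)<\infty$ and $\|x\|_a>0$. Let $\mathcal E$ consist of all cells and all singletons of $Y$.

Consider the vectors $z$ with $z(Y)=0$ such that, for each $E\in\mathcal E$, $z(E)$ is zero or has the sign of $x(E)$. They form a pointed polyhedral cone. By Carathéodory's theorem, $x$ is a sum of at most $|Y|$ vectors on its extreme rays. One of these, $z$, has $\zeta:=\|z\|_a\ge\|x\|_a/|Y|$, and each $z(E)$ lies between $0$ and $x(E)$.

There are finitely many such cones and rays. Hence any two nonzero values $|z(E)|$ differ by at most a factor $\kappa$ that depends only on the partitions. If $\zeta<8\kappa\epsilon/\beta$, the lemma follows, so suppose otherwise.

For $0<s\le\frac12$ the point $q_s=q-sz$ belongs to $\Delta(Y)$. Since $z(Y)=0$,
$$\frac{d}{ds}\ell(q_s)=\sum_{b,E:\,z(E)\neq0}z(E)\Big(n_b-\frac{N_{b,E}}{q_s(E)}\Big).$$
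Fix a term, and write $r=q_s(E)$, $r'=p'(E)$ and $\xi=N_{b,E}-n_br'$. The difference $r-r'$ has the sign of $z(E)$, and $|r-r'|\ge|z(E)|/2$. There are two cases.

- If $r\ge r'/2$, use $n_b-N_{b,E}/r=(n_b(r-r')-\xi)/r$.
- If $r<r'/2$, use $N_{b,E}/r-n_b\ge n_b+2\xi/r'$.

In both cases the term is at least
$$|z(E)|\big(n_b|r-r'|-2|\xi|/\beta\big)\ \ge\ n_bz(E)^2/4-2|z(E)|W/\beta ,$$
where the last step uses $|z(E)|\ge\zeta/\kappa\ge8\epsilon/\beta$.

Summing and integrating over $s$ gives $2X(q)\ge n_a\zeta^2/4-C'\zeta W$ for a constant $C'$. Solving for $\zeta$ proves the lemma. ∎

**Lemma 3.** *Let $c\in D\subseteq A$, and let $g\in V_D$ satisfy $g\le u_\sigma$ for some $\sigma\in\Delta(A)$. Given $\beta$ and $C$, there is $C_1$ with the following property. Suppose that a history fits $(p',\epsilon,W)$ with $\min p'\ge\beta$, that $n_a\ge r\ge1$ for all $a\in D$, and that a $C$-admissible superstrategy chooses $c$. Then*
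$$(g-u_c)\cdot p'\le C_1\big(\epsilon+W/r+r^{-1/2}\big).$$

PROOF: put $e=C_0(\epsilon+W/r+\sqrt{C/r})$. Lemma 2, (1) and Jensen's inequality give $\int\|q-p'\|_a\,d\nu\le e$ for $a\in D$. By (2),
$$g\cdot\bar q\le u_\sigma\cdot\bar q\le u_c\cdot\bar q+2Ce .$$
Since $g-u_c\in V_D$, replacing $\bar q$ by $p'$ changes $(g-u_c)\cdot\bar q$ by at most a constant times $e$. ∎

From now on $p$ is completely mixed. Represent the signals by independent **tapes**, one for each strategy. The $k$th use of $a$ reads the $k$th entry of tape $a$, and the entries are independent with law $(p(E))_{E\in\Pi_a}$. Write $\mathbf P_p$ for this law and $\mathcal G_m$ for the $\sigma$-field generated by the first $m$ entries of all tapes.

Let $Z(m,\epsilon)$ be the event that, on every tape and for every $k\ge m$, the frequency of each cell $E$ among the first $k$ entries is within $\epsilon$ of $p(E)$. On this event every history fits $(p,\epsilon,m)$. By Hoeffding's inequality,
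$$\mathbf P_{p'}(Z(m,\epsilon))\to1\ \text{ as }m\to\infty,\quad\text{uniformly over }\|p'-p\|_1\le\epsilon/2. \tag{3}$$

**Lemma 4.** *For a $C$-admissible superstrategy, $L_\infty$ is almost surely confirmed at $p$.*

PROOF: by (3), (1) and Lemma 2, almost surely $\int\|q-p\|_a\,d\nu\to0$ for all $a\in L_\infty$. Fix $a\in L_\infty$ and take a limit point $q$ of $\bar q$ along the dates at which $a$ is chosen. Then $q$ is $L_\infty$-consistent, and $a\in BR(q)$ by (2). In particular $u_a\cdot p\ge u_b\cdot p$ for all $b\in L_\infty$. As $a$ was arbitrary, the members of $L_\infty$ tie, so $L_\infty\subseteq BR(q)$. ∎

**Lemma 5.** *Let $q^*$ confirm $L$ at $p$, with common payoff $v$. Put $B=BR(q^*)$, and let $H$ be the space of vectors $h$ with $h(Y)=0$ that vanish outside the support of $q^*$.*

*(a) For any numbers $(x_b)_{b\in B}$, there is $h\in H$ such that $u_b\cdot h-x_b$ is independent of $b\in B$.*

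*(b) If a nonempty $D\subseteq L$ is not a trap, there are $\sigma\in\Delta(B\setminus D)$ and $g_D\in V_D$ such that $g_D\cdot p=v$ and $g_D\le u_\sigma$, with equality on the support of $q^*$.*

PROOF: if (a) fails, some $\gamma\neq0$ with $\sum_B\gamma_b=0$ makes $\sum\gamma_bu_b$ constant on the support of $q^*$. Evaluating at $q^*$ shows that the constant is zero, contrary to Assumption 1.

For (b), note that $D\ne A$, since otherwise $q^*$ would make $D$ a trap. Against every $D$-consistent conjecture, some strategy outside $D$ earns at least $v$. By the minimax theorem, one $\sigma\in\Delta(A\setminus D)$ does so against all of them. Linear programming duality gives $g_D\in V_D$ with $g_D\le u_\sigma$ and $g_D\cdot p\ge v$. Then
$$v\le g_D\cdot p=g_D\cdot q^*\le u_\sigma\cdot q^*\le v ,$$
and the resulting equalities give the remaining assertions. ∎

## B The Main Estimate

**Proposition 1.** *Let $L$ be confirmed at $p$. Let $O\subseteq L$ be a possibly empty set such that each member of $O$ lies in a minimal trap contained in $L$, and $L\setminus O$ contains no trap. Fix $C$ and $\Gamma\ge1$.*

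*There is $\pi>0$ with the following property. For every $m\geq1$ there is $\epsilon>0$ such that, for all sufficiently large $m'$, every $C$-admissible superstrategy has an event $F\in\mathcal G_{m'}$ with $\mathbf P_p(F\mid\mathcal G_m)\ge\pi$. On $F\cap Z(m',\epsilon)$, at least one of the following holds.*

*(i) Some strategy outside $L$ is used more than $m$ times.*

*(ii) There is $a\in O$ such that $n_a\ge\Gamma n_b$ for all $b\ne a$ at some date after $m$. Moreover, every strategy outside the minimal trap containing $a$ is used at most $m'$ times in the agent's whole life.*

*Neither $\epsilon$ nor the threshold for $m'$ depends on the superstrategy.*

PROOF: take $q^*,v,B,H$ as in Lemma 5. The construction uses a constant $M\ge1$ and an integer $n>m^2$, and I put $\theta=M/\sqrt n$. All constants, including $M$, are fixed before $m$. The integer $n$ is chosen last, large enough that every vector $p+\theta h$ used below is at least $p/2$.

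**Step 0: tilted tapes.** Entry $j$ of tape $b$ will receive a *tilt* $h_{b,j}$, with $h_{b,j}(Y)=0$. Define a law $\mathbf Q$ as follows. The first $m$ entries of each tape keep their given values, whatever their tilts. The others are drawn one at a time from $p+\theta h_{b,j}$, where the tilt depends only on entries already drawn.

The **noise bound** is the requirement that, for all $b$, $E$ and $k$,
$$\Big|\sum_{j\le k}\big(\mathbf 1\{\text{entry }j\text{ of tape }b\text{ is }E\}-p(E)-\theta h_{b,j}(E)\big)\Big|\le C_2\Big(\sqrt n+\frac k{\sqrt n}\Big), \tag{4}$$
where $C_2=1+\sqrt{2|A||Y|}$.

The first $m$ terms contribute at most $\sqrt n$. The others form a $\mathbf Q$-martingale whose increments have variance at most one. By the Hájek–Rényi–Chow inequality [3], the absolute value of such a martingale reaches a nondecreasing positive boundary $(x_k)$ with probability at most $\sum_kx_k^{-2}$. Since $\sum_{k\geq1}n/(n+k)^2\le1$, the noise bound has conditional $\mathbf Q$-probability at least $\frac12$ given $\mathcal G_m$.

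Steps 1 to 3 are deterministic and assume (4). Suppose that at some history
$$\sum_{j\le n_b}\|h_{b,j}-h\|_b\le\tau n_b+wn\qquad\text{for every }b. \tag{5}$$
Then the history fits $\big(p+\theta h,\ \theta(\tau+C_2/M),\ n\theta(w+C_2/M)\big)$.

Let $c\in D\subseteq L$, and let $g$ be either $g_D$ or $u_b$ with $b\in D$. Then $(g-u_c)\cdot p=0$. By Lemma 3 there is a constant $C_3$, independent of $M$ and $n$, such that the following holds. If (5) holds, each member of $D$ has been used at least $rn$ times with $r\ge1$, and $c$ is chosen, then
$$(g-u_c)\cdot h\le C_3\big(\tau+w/r+1/M\big). \tag{6}$$

A **schedule** is a finite sequence $h_1,\dots,h_s$ in $H$. It divides the first $sn$ periods into blocks of length $n$. Every entry read during block $j$ receives the tilt $h_j$.

**Step 1: leaving a set that contains no trap.**

*Claim. Let $D\subseteq L$ contain no trap, and let $h\in H$ satisfy $D\subseteq\arg\min_{b\in B}u_b\cdot h$. Let $\tau>0$ and let $R$ be a positive integer. Any schedule can be extended by vectors within $\ell^1$-distance $\tau$ of $h$ so that, for all large $M$, every $C$-admissible superstrategy uses strategies outside $D$ at least $Rn$ times during the added blocks.*

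Use induction on $|D|$. If $D$ is empty, add $R$ copies of $h$.

Otherwise, by Lemma 5(a), there are $h'\in H$ and $\gamma>0$ such that $\|h'-h\|_1\le\tau/2$, the payoffs $u_b\cdot h'$ are equal on $D$, and they are at least $\gamma$ higher on $B\setminus D$. By Lemma 5(b), $(g_D-u_c)\cdot h'\ge\gamma$ for every $c\in D$.

Let $w$ be the sum of $\|h_j-h'\|_1$ over the given schedule. Choose $\tau'\in(0,\tau/2]$ and a positive integer $r$ with $C_3(\tau'+w/r)<\gamma/2$. For each $c\in D$ in turn, extend the schedule by applying the induction hypothesis to $(D\setminus\{c\},h',\tau',R+r)$. Finally, add $R$ copies of $h'$.

Suppose that strategies outside $D$ are used fewer than $Rn$ times in all the added blocks. Then every $c\in D$ is used at least $rn$ times before the last $R$ blocks. In those last blocks, (5) holds with $(h',\tau',w)$. If $C_3/M<\gamma/2$, then (6) excludes every member of $D$ for all $Rn$ periods. This contradiction proves the claim.

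**Step 2: making one strategy dominate the sample.** For each minimal trap $K\subseteq L$, take a conjecture $q_K$ that makes it a trap. Let $h_K$ be a positive multiple of $q_K-p$ such that
$$\|h_K\|_b=0\quad(b\in K),\qquad u_c\cdot h_K\le-1\quad(c\in L\setminus K).$$
Let $\bar h$ bound the norms $\|h_K\|_1$. Increasing $\Gamma$ if necessary, assume that it is an integer with $\Gamma\ge2C_3\bar h$.

Put $D=L\setminus O$. By Lemma 5(a), choose $h^\circ\in H$ such that the payoffs $u_b\cdot h^\circ$ have a common value on $D$, are higher by at least one on $B\setminus D$, and differ from one another by at least one on $B\setminus D$.

Fix $\tau$ with $C_3\tau<\frac12$. Apply the claim to the empty schedule with $(D,h^\circ,\tau,|A|)$, obtaining $s_0$ blocks. Fix $M>2C_3$ large enough for the claim. Continue the schedule with copies of $h^\circ$, and define
$$s_{j+1}=(\Gamma+1)s_j+|A|,\qquad j=0,\dots,|A|-1 .$$
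Call the periods in $(s_jn,s_{j+1}n]$ epoch $j$.

Assume that (i) fails. Call a strategy *tried* once it has been used $n$ times. Tried strategies belong to $L$, and by the claim some member of $O$ is tried by date $s_0n$. Here (5) holds with $(h^\circ,\tau,0)$. By (6), a tried strategy cannot be chosen while another tried strategy has a higher payoff against $h^\circ$. So from date $s_0n$ on, only one tried strategy can be chosen at any date, namely the best one, and it belongs to $O$.

The set of tried strategies can grow at most $|A|-1$ more times, so it is constant during some epoch $j$. Untried strategies take fewer than $|A|n$ periods of that epoch. At its end, therefore, some $a\in O$ satisfies
$$n_a\ge\Gamma s_jn,\qquad n_b\le s_jn\quad(b\ne a). \tag{7}$$

Stop the schedule at the end of the first epoch $j$ at which (7) holds for some $a\in O$. On realizations where this never happens, stop at date $s_{|A|}n$ and give all remaining entries zero tilt.

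**Step 3: closing the trap.** Let $K$ be the minimal trap containing $a$. Put $r=\Gamma s_j$ and $\tau_0=\|h^\circ\|_1+\tau$, and fix $\rho>2C_3(\tau_0+1)$. On each tape outside $K$, give the unread entries up to position $rn$ the tilt $\rho h_K$. Give all other unread entries zero tilt. Draw these entries in a fixed order.

Suppose that some $c\in L\setminus K$ is chosen when $n_c=rn$, and take the first such date. All counts outside $K$ are then at most $rn$. I check (5) with target $\rho h_K$.

- On a tape $b\in K$, each entry contributes at most $\tau_0$, because $\|h_K\|_b=0$.
- On any other tape, only the entries read under the schedule contribute. There are at most $s_jn$ of them, and each contributes at most $\tau_0+\rho\bar h$.

So (5) holds with $(\rho h_K,\tau_0,\rho\bar hs_j)$. Applying (6) to the set $\{a,c\}$ with $g=u_a$ gives
$$\rho\le(u_a-u_c)\cdot\rho h_K\le C_3\big(\tau_0+\rho\bar h/\Gamma+1\big)<\rho ,$$
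a contradiction. Hence no strategy outside $K$ is ever used more than $rn$ times. Together with (7), this gives (ii) whenever $m'\ge s_{|A|}n$.

**Step 4: returning to the true law.** Nonzero tilts occur only at positions up to $s_{|A|}n$. They are determined by the entries at those positions and are bounded independently of $n$. Each of these $O(n)$ draws multiplies the second moment of the likelihood ratio by at most $1+O(M^2/n)$. Hence
$$\mathbf E_p\big[(d\mathbf Q/d\mathbf P_p)^2\mid\mathcal G_m\big]\le C_4 ,$$
where $C_4$ is independent of $m$, $n$ and the superstrategy.

For $m'\ge s_{|A|}n$, let $F\in\mathcal G_{m'}$ be the event that (4) holds for all $k\le m'$. Since $\mathbf Q(F\mid\mathcal G_m)\ge\frac12$, the Cauchy–Schwarz inequality gives $\mathbf P_p(F\mid\mathcal G_m)\ge\pi:=1/(4C_4)$.

Finally, put $\epsilon=1/(2\sqrt n)$. Take $m'$ so large that $\theta\sum_j\|h_{b,j}\|_1\le\epsilon m'$ on every tape, for every realization. Then $Z(m',\epsilon)$ implies (4) for $k>m'$. So (4) holds in full on $F\cap Z(m',\epsilon)$, and Steps 1 to 3 apply. ∎

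## C Convergence to Minimal Traps

PROOF OF THEOREM 1(a): fix a $C$-admissible superstrategy and $L,O,\Gamma$ as in Proposition 1. Apply the proposition repeatedly, with $m=m_j$ and $m'=m_{j+1}>m_j$, obtaining $\epsilon_j$ and $F_j$. Choose $m_{j+1}$ so large that $\mathbf P_p(Z(m_{j+1},\epsilon_j))\ge1-2^{-j}$.

By Lévy's conditional Borel–Cantelli lemma, almost surely $F_j$ occurs infinitely often. Almost surely, $Z(m_{j+1},\epsilon_j)$ also occurs for all large $j$. On $\{L_\infty=L\}$, alternative (i) fails for large $j$. Thus, almost surely on that event, (ii) holds for infinitely many $j$.

First let $L$ be any confirmed set, and let $O$ be the union of the minimal traps contained in it. Alternative (ii) gives a minimal trap $K$ with $L_\infty\subseteq K\subseteq L$. So on $\{L_\infty=L\}$, almost surely $L=K$. By Lemma 4, $L_\infty$ is almost surely a minimal trap.

Next let $L$ be a minimal trap and let $O=\{a\}$, with $a\in L$. Alternative (ii) gives $\limsup n_a(t)/t\ge\Gamma/(\Gamma+|A|)$ almost surely on $\{L_\infty=L\}$. Let $\Gamma\to\infty$ along the integers. ∎

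Part (b) follows from part (a) and the next lemma, since the only trap contained in a minimal trap $K$ is $K$ itself.

**Lemma 6.** *Let $K$ be a trap at $p$, and fix $\delta<1$ and $\epsilon>0$. There are a regular prior and a neighborhood of $p$ such that, for every $p'$ in it and every $T\le\infty$, an optimal agent uses only strategies in $K$ with $\mathbf P_{p'}$-probability at least $1-\epsilon$.*

PROOF: let $q_K$ make $K$ a trap. Mixing it slightly with $p$, assume that it is completely mixed. The constant in (2) does not depend on the prior. So there are $\alpha'>0$ and a closed ball $U$ around $q_K$, interior to the simplex, such that any posterior with $\nu(U)\ge1-\alpha'$ leads to a choice in $K$.

Fix a small $\epsilon_1>0$. By (3), choose $W\geq1$ such that $Z(W,\epsilon_1)$ has probability at least $1-\epsilon$ for all $p'$ near $p$. On this event, a history that uses only $K$ fits $(q_K,\epsilon_1,W)$.

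At such a history, let $\hat q$ maximize $\ell$, and call $b$ *frequent* if $n_b\ge W/\epsilon_1$. By Lemma 2, $\|\hat q-q_K\|_b\le2C_0\epsilon_1$ for frequent $b$. By linear algebra, some $q'$ with $q'(Y)=1$ agrees with $\hat q$ on the cells of the frequent strategies and lies within a constant times $\epsilon_1$ of $q_K$. For $\epsilon_1$ small, $q'$ lies within half the radius of $U$ from $q_K$.

The other strategies supply at most $|A|W/\epsilon_1$ observations, so $X(q')$ is bounded by a constant. For a fixed small $s>0$, the map $q\mapsto q'+s(q-q')$ sends $\Delta(Y)$ into $U$. By convexity, $X$ is at most $X(q')+X(q)$ at the image of $q$. Therefore
$$\int_{\Delta(Y)}e^{-X}dq\le C_5\int_Ue^{-X}dq ,$$
with $C_5$ independent of the history.

Now let the prior be uniform on $U$ with weight $1-\alpha$ and uniform on $\Delta(Y)$ with weight $\alpha$. For small $\alpha>0$, the last inequality gives $\nu(U)\ge1-\alpha'$ at all the histories considered. By induction on the date, the agent never leaves $K$ on $Z(W,\epsilon_1)$. ∎

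## D Convergence to Mixed Equilibria

Write $p^*=\lambda^*_{-i}$.

PROOF OF THEOREM 2(b): some player $i$ has a trap $K\ne S_i$. Take $a\notin K$ and apply Lemma 6 at $p^*$ with $\epsilon=\lambda_i^*(a)/2$. Then $\Psi_{i,T}(p')(a)\le\lambda_i^*(a)/2$ for all $T$ and all $p'$ near $p^*$. ∎

PROOF OF THEOREM 2(c): let $a$ be transient for player $i$, and fix $\epsilon>0$. Apply Proposition 1 at $p^*$, with $L=A$ and with $O$ the union of the minimal traps. Alternative (i) is impossible.

Choose $J$ with $(1-\pi)^J<\epsilon$, and construct $m_1<\dots<m_{J+1}$ as in Appendix C. By (3), they can be chosen so that $\bigcap_{j\le J}Z(m_{j+1},\epsilon_j)$ has probability at least $1-\epsilon$ for all $p'$ near $p^*$.

The event $\bigcup_{j\le J}F_j$ has probability at least $1-\epsilon$ under $p^*$, and it depends only on the first $m_{J+1}$ entries of each tape. It therefore has probability at least $1-2\epsilon$ under all $p'$ near $p^*$. None of the numbers or neighborhoods depends on the superstrategy.

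When both events occur, $a$ is used at most $m_{J+1}$ times. Hence
$$\Psi_{i,T}(p')(a)\le3\epsilon+m_{J+1}/T$$
near $p^*$. Taking $\epsilon=\lambda_i^*(a)/6$ proves the assertion. ∎

PROOF OF THEOREM 2(a): define
$$\Phi_i(\lambda)(a)=u_a\cdot\lambda_{-i}-\frac1{|A|}\sum_bu_b\cdot\lambda_{-i}.$$
Apply Lemma 5(a) to both players, with $L=A$ and $q^*=p^*$. It shows that $|S_1|=|S_2|$ and that $\Phi$ is an affine bijection from the affine hull of the mixed profiles onto its tangent space. Its zero is $\lambda^*$, and $\Phi_i(\lambda)=0$ only if $\lambda_{-i}=\lambda^*_{-i}$.

*Claim. Let $p\ne p^*$ be completely mixed, and let $c\in D:=\arg\min_au_a\cdot p$. If $p_T\to p$, then $\Psi_{i,T}(p_T)(c)\to0$.*

The set $D$ is a proper subset of $A$. Suppose that a trap $K$ at $p$ meets $D$. Its members tie, so $K\subseteq D$. By hypothesis $K$ is not a trap at $p^*$. Lemma 5(b), with $q^*=p^*$, then gives $\sigma\in\Delta(A\setminus K)$ with $u_\sigma\in V_K$. For any $q$ that is $K$-consistent with $p$,
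$$u_\sigma\cdot q=u_\sigma\cdot p\ge\min_au_a\cdot p ,$$
and the right side is the payoff of the members of $K$ against $q$. Thus $BR(q)\ne K$, a contradiction.

By the proof of Theorem 1(a), every $C$-admissible superstrategy therefore uses strategies outside $D$ infinitely often, almost surely under $p$.

Fix $\epsilon>0$. By Lemma 3 with $g=u_b$, and by (3), there are $k$ and an event $Z(W,\epsilon_1)$ with two properties. The event has probability at least $1-\epsilon$ for all $p'$ near $p$. On it, $c$ is never chosen once $n_c\ge k$ and $n_b\ge k$ for some $b\notin D$.

Consider the $\mathbf P_p$-probability that some $b\notin D$ has been used $k$ times by date $t$. It is continuous on the compact set of $C$-admissible superstrategies, and it increases to one with $t$. By Dini's theorem it exceeds $1-\epsilon$ for all of them at some $t\ge k$. It then exceeds $1-2\epsilon$ under all $p'$ near $p$.

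So $c$ is used at most $t$ times with probability at least $1-3\epsilon$, and $\Psi_{i,T}(p')(c)\le3\epsilon+t/T$ near $p$. This proves the claim.

Now take any closed ball around $\lambda^*$ that contains only completely mixed profiles. Consider the homotopy
$$(1-s)\big(\Psi_T(\lambda)-\lambda\big)+s\,\Phi(\lambda),\qquad s\in[0,1].$$
Suppose that it has a zero $\lambda^T$ on the boundary of the ball for infinitely many $T$. Pass to a subsequence with limit $\lambda$. Some player $i$ has $\lambda_{-i}\ne\lambda^*_{-i}$, and I let $c$ be one of her worst replies to $\lambda_{-i}$.

By the claim, the $c$-coordinate of $\Psi_T(\lambda^T)-\lambda^T$ tends to $-\lambda_i(c)<0$. The $c$-coordinate of $\Phi(\lambda^T)$ also has a negative limit. No convex combination of the two can vanish for large $T$, which is a contradiction.

For all large $T$, the map $\lambda\mapsto\Psi_T(\lambda)-\lambda$ thus has the same Brouwer degree on the ball as $\Phi$, namely $\pm1$. The ball therefore contains a steady state. Since its radius was arbitrary, there are steady states converging to $\lambda^*$. ∎
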